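# An entropy formula for the smallest attractor of hyperbolic plants with quantized actuators under nearly periodic sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small an attractor can be made when an unstable linear plant is driven by sampled, uniformly quantized inputs. The plant is assumed stabilizable, with no imaginary eigenvalues and with unstable eigenvalues of geometric multiplicity one. For any norm and any nominal sampling period, a radius $\rho_\star$ is defined through the entropy of the periodic responses of the plant. Every larger radius is achieved by a uniformly globally asymptotically stable (UGAS) set, not necessarily containing the origin, after an arbitrarily small, state-independent, cyclic modulation of the sampling intervals. No controller achieves a smaller radius once the modulation is small enough. Under exactly periodic sampling, for all periods outside a set of Hausdorff dimension zero, static feedback yields a UGAS set that contains the origin and has radius at most $2\rho_\star+\varepsilon$, for any $\varepsilon>0$. An example shows that the factor two is sharp.

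## 1. Introduction

A digital actuator holds one value from a discrete set over each sampling interval. An unstable plant driven in this way cannot be asymptotically stabilized, so the precision of the loop is measured by the size of its attractor. Ferrante and Tarbouriech (2022) study the case in which the quantization steps and the sampling period are prescribed. They describe the loop as a hybrid system, regularize its discontinuities, and shrink an estimate of the attractor over linear gains. Their conditions are sufficient, and leave open how small the attractor can actually be.

Sharp answers are known in special settings. Picasso and Bicchi (2005) find the smallest invariant hypercube for discrete-time single-input plants in controller form. Azuma and Sugie (2008) minimize the deviation from an unquantized loop over a class of linear dynamic quantizers. Data-rate theorems and invariance entropy (Tatikonda and Mitter, 2004; Colonius and Kawan, 2009) show that the number of input sequences must grow at least as fast as unstable volume. Their achievability arguments let the designer choose the input values. When the values are prescribed, the effects of different input sequences may overlap or leave gaps.

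Whether they do is a question about self-affine sets. For two input values and $d$ unstable modes, Hare and Sidorov (2015) obtain interior points when the entropy is at least $d$ times the volume bound. Feng and Feng (2022) obtain interior points after randomizing the translations. Following Hochman (2014), Rapaport (2023, 2026) computes dimensions for diagonal matrices, and the first of these papers suggests that absolute continuity should follow for typical parameters.

In this paper we show that the volume bound gives the exact optimum, provided the sampling intervals may be detuned by an arbitrarily small amount fixed in advance. We treat stabilizable unstable plants with no imaginary eigenvalues and one Jordan block for each unstable eigenvalue. For a single input the optimal radius is
$$
\rho_\star=\inf\Big\{r:\ \limsup_{N\to\infty}\frac{\ln\#\mathcal P_N(r)}{NT}\ \ge \sum_{\operatorname{Re}\lambda>0}\operatorname{Re}\lambda\Big\}. \tag{1}
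$$
Here $T$ is the sampling period and $\lambda$ runs over the poles. The set $\mathcal P_N(r)$ consists of the $N$-periodic quantized inputs whose periodic response stays within radius $r$, including between samples. Without detuning, and for almost every $T$, we solve the design problem of Ferrante and Tarbouriech by nonlinear feedback to within a factor arbitrarily close to two, whatever the dimension.

Several ideas are borrowed. Absolute continuity is obtained by the splitting of Shmerkin (2014), with Fourier decay from the Erdős–Kahane method (Kahane, 1971; Solomyak, 2022). Fluctuations of distant blocks are added as in Kittle and Kogler (2025), through a coupling in the style of Mineka (1973). Perturbing a set of positive measure into a robust covering goes back to Moreira and Yoccoz (2001). Only the clock can be perturbed here. We use it to give two different input words exactly the same effect on the unstable state. We then separate their effects slightly and close all gaps by a doubling argument from coding theory (Cohen, 1983). The resulting feedback is patchy in the sense of Ancona and Bressan (1999).

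Section 2 states the problem. Section 3 gives the main results and proves the lower bound. Section 4 constructs the controllers, and Section 5 contains an example. The appendix proves the absolute continuity result.

### Notation

The Euclidean norm is $|\cdot|$, its closed unit ball is $\mathbb B$, and $\operatorname{vol}$ is Lebesgue measure. The spectral radius is $\operatorname{spr}$. A *word* is a finite input sequence, extended by zeros when needed. A *random word* has a fixed length and finitely many values. We write $H_\infty(X)=-\ln\max_x\mathbb P(X=x)$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Problem statement and modeling

### 2.1 Problem setup

Consider the plant
$$
\dot x=A_px+B_pu,\qquad u(t)=u_k\in\Lambda\quad\text{for } t\in[t_k,t_{k+1}), \tag{2}
$$
where $x\in\mathbb R^{n_p}$ and $\Lambda=\Delta_1\mathbb Z\times\dots\times\Delta_{n_u}\mathbb Z$ is the range of a uniform quantizer.

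**Assumption 1.** The pair $(A_p,B_p)$ is stabilizable. The matrix $A_p$ has no eigenvalue on the imaginary axis and at least one with positive real part. Each eigenvalue with positive real part has geometric multiplicity one.

The last condition follows from stabilizability when $n_u=1$.

Fix a nominal period $T>0$. For $\varepsilon<T/2$, an *$\varepsilon$-schedule* is a sequence $(t_k)_{k\in\mathbb Z}$, independent of the state, with $t_0=0$ and $|t_{k+1}-t_k-T|\le\varepsilon$. It is *cyclic* if the intervals $T_k=t_{k+1}-t_k$ repeat with some period $L$. The *periodic schedule* is $t_k=kT$.

Fix any norm $\|(x,u)\|$ on $\mathbb R^{n_p+n_u}$. The *radius* of a set of closed-loop states is the supremum of this norm over the set.

### 2.2 Hybrid modeling

Given a cyclic schedule, a *feedback* is a locally bounded map $\kappa:\mathbb R^{n_p}\times\mathbb Z_L\to\Lambda$. In the framework of Goebel et al. (2012), the closed loop has state $(x,u,\tau,i)$ with $u\in\Lambda$ and $i\in\mathbb Z_L$, and obeys
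$$
\begin{cases}
\dot x=A_px+B_pu,\quad \dot\tau=1, & \tau\in[0,T_i],\\
u^+\in\widehat\kappa(x,i+1),\quad \tau^+=0,\quad i^+=i+1, & \tau=T_i.
\end{cases} \tag{3}
$$
Unlisted variables stay constant. The map $\widehat\kappa(x,i)=\bigcap_{\delta>0}\overline{\kappa(x+\delta\mathbb B,i)}$ is the Krasovskii regularization of $\kappa$. An *attractor* is a compact UGAS set of (3). When $L=1$, it *contains the origin* if it contains all states with $x=0$ and $u=0$.

**Problem 1.** Find the smallest radius that an attractor can have, and a feedback that approaches it.

### 2.3 Basic properties

Choose coordinates $x=(z,y)$, with $z\in\mathbb R^d$, in which
$$
\dot z=F(z-Gu),\qquad \dot y=F_sy+G_su,
$$
and both $e^{-Ft}$ and $e^{F_st}$ have operator norm at most $e^{-ct}$ for $t\ge0$. The pair $(F,G)$ is controllable. Put
$$
Z(u)=\sum_{k\ge0}\big(e^{-Ft_k}-e^{-Ft_{k+1}}\big)Gu_k .
$$
Then
$$
z(t_k)=e^{Ft_k}\big(z(0)-Z(u_0\cdots u_{k-1})\big). \tag{4}
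$$
A bounded two-sided input $u$ has a unique response $x^u$ bounded on $\mathbb R$, and its unstable part at time zero is $Z(u)$. Define
$$
\Phi_k(u)=\max_{t\in[t_k,t_{k+1}]}\|(x^u(t),u_k)\|.
$$

**Property 1.** Let $U\subset\Lambda$ be finite and let $u,u'\in U^{\mathbb Z}$.

1. A solution bounded on $[0,\infty)$ whose input eventually agrees with $u$ satisfies $x(t)-x^u(t)\to0$.
2. For the periodic schedule, $|\Phi_k(u)-\Phi_k(u')|\le e_\ell:=Ce^{-c\ell}$ whenever $u,u'$ agree on $[k-\ell,k+\ell]$.
3. Replacing the periodic schedule by an $\varepsilon$-schedule changes $\Phi_k(u)$ by an amount that tends to zero with $\varepsilon$, uniformly in $k$, $u$ and the schedule.
4. A closed subgroup of $\mathbb R^d$ mapped into itself by $e^{-Ft}$, for some $t>0$, is a subspace.

*Proof.* Item 1 follows from hyperbolicity. The response $x^u$ is the convolution of the held input with a bounded, exponentially decaying kernel, which gives item 2. For item 3, align the $k$th instants of the two schedules. Within $\ell$ steps the held inputs differ on a set of measure $O(\ell^2\varepsilon)$, the rest contributes $O(e^{-c\ell})$, and $x^u$ is uniformly Lipschitz. In item 4, the identity component is an invariant subspace. The quotient group is discrete and is mapped into itself by an injective contraction, so it is trivial. ∎

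## 3. The optimal radius

### 3.1 Main results

With several inputs, each group of unstable modes must receive enough entropy. Let $\mathcal V$ be the set of $F$-invariant subspaces $V\ne\mathbb R^d$. It is finite by Assumption 1. For $V\in\mathcal V$ and a word $a$, put
$$
\eta_V=\operatorname{tr}F-\operatorname{tr}(F|_V)>0,\qquad [a]_V=(Ga_k+V)_k .
$$
The *rate* of a random word $w$ of length $N$ is
$$
\mathcal R(w)=\min_{V\in\mathcal V}\frac{H_\infty([w]_V)}{N\eta_V}.
$$
Let $\mathcal P_N(r)$ be the finite set of words of length $N$ whose periodic extension satisfies $\Phi_k\le r$ for all $k$, under the periodic schedule. Define
$$
R(r)=\limsup_{N\to\infty}\ \max_{w\text{ valued in }\mathcal P_N(r)}\mathcal R(w),\qquad
\rho_\star=\inf\{r:R(r)\ge T\}. \tag{5}
$$
By controllability, no $V\in\mathcal V$ contains $G\Lambda$. Independent inputs, uniform on a large box, therefore show that $\rho_\star<\infty$. When $n_u=1$, the class $[a]_V$ determines $a$, and (5) reduces to (1).

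**Theorem 1.** Let Assumption 1 hold and let $T>0$ be arbitrary.

(i) For every $r>\rho_\star$ and $\varepsilon\in(0,T/2)$, there are a cyclic $\varepsilon$-schedule and a feedback for which (3) has an attractor of radius at most $r$.

(ii) For every $r<\rho_\star$ there is $\varepsilon>0$ such that, under any given $\varepsilon$-schedule, only a Lebesgue null set of initial states admits an input sequence with $\limsup_{t\to\infty}\|(x(t),u(t))\|\le r$.

Part (ii) concerns input sequences, so it applies to every controller, with or without memory. It includes the periodic schedule.

**Theorem 2.** Let Assumption 1 hold. There is a set $\mathcal T$ of Hausdorff dimension zero, independent of the norm, such that the following hold under the periodic schedule with $T\notin\mathcal T$.

(i) For almost every initial state, the infimum of $\limsup_{t\to\infty}\|(x(t),u(t))\|$ over input sequences equals $\rho_\star$.

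(ii) For every $r>\rho_\star$, some feedback $\kappa(x)$ gives an attractor that contains the origin and has radius at most $2r$.

### 3.2 A finite test

Fix $s>0$ and a finite set $U\subset\Lambda$ containing every $u\in\Lambda$ with $\min_x\|(x,u)\|\le s$. Fix $\ell\ge1$ with $e_\ell<s$. Define a graph $\mathcal G$ with vertex set $U^{2\ell}$. A word $a=(a_{-\ell},\dots,a_\ell)$ is an edge from its prefix to its suffix, with label $a_0$, if $\Phi_0(a)\le s$ under the periodic schedule.

For any finite graph labeled by $\Lambda$, let $\operatorname{cap}(\mathcal G)$ be the supremum of $\mathcal R(w)$ over random words whose values label closed paths based at one common vertex. This number is determined by the labeled graph and $(F,G)$, with no reference to $T$.

**Proposition 1.** The labels of every two-sided path in $\mathcal G$ satisfy $\Phi_k\le s+e_\ell$ for all $k$. Moreover,
$$
R(s-e_\ell)\le\operatorname{cap}(\mathcal G)\le R(s+e_\ell).
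$$

*Proof.* The first claim is Property 1(2). By the same property, every word of $\mathcal P_N(s-e_\ell)$ labels a closed path. Conditioning a random word on its most likely base vertex lowers each $H_\infty$ by at most $2\ell\ln\#U$. This proves the left inequality.

If $w$ labels closed paths of length $N$ at one vertex, then $j$ independent copies form a random word in $\mathcal P_{jN}(s+e_\ell)$ with the same rate. This proves the right inequality. ∎

**Remark 1.** Let $n_u=1$ and let $\mathbf A$ be the adjacency matrix of $\mathcal G$. Closed paths are determined by their labels, so $\operatorname{cap}(\mathcal G)=\ln\operatorname{spr}(\mathbf A)/\operatorname{tr}F$. Hence $\rho_\star\le s+e_\ell$ if $\operatorname{spr}(\mathbf A)\ge e^{T\operatorname{tr}F}$, and $\rho_\star\ge s-e_\ell$ otherwise. Bisection on $s$ locates $\rho_\star$ up to an error exponentially small in $\ell$.

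### 3.3 Proof of Theorem 1(ii)

Choose $\mathcal G$ with $r<s-e_\ell$ and $s+e_\ell<\rho_\star$. Then $\operatorname{cap}(\mathcal G)<T$. Choose $\varepsilon<T-\operatorname{cap}(\mathcal G)$ so small that the change in Property 1(3) is less than $s-e_\ell-r$. Fix an $\varepsilon$-schedule.

By Property 1, an input achieving $\limsup\|(x,u)\|\le r$ eventually labels a path of $\mathcal G$. From some time $k$ and vertex $v$ on, this path stays in one strongly connected component.

Suppose the initial states admitting such inputs do not form a null set. There are countably many choices of $(k,v,u_0,\dots,u_{k-1})$, so one choice accounts for a non-null set. For this choice, let $K$ be the compact set of states $z(t_k)$ kept bounded by some infinite path from $v$ inside its component. By (4), $\operatorname{vol}K>0$.

Take $\zeta$ uniform in $K$. Among the paths of length $N$ that begin such a path for $\zeta$, select the first in a fixed order, and let $w$ be its label word. By (4), each value of $[w]_V$ confines $\zeta+V$ to a subset of $\mathbb R^d/V$ of volume at most $Ce^{-N(T-\varepsilon)\eta_V}$. Since $\zeta+V$ has bounded density,
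$$
H_\infty([w]_V)\ge N(T-\varepsilon)\eta_V-C\qquad(V\in\mathcal V).
$$
Extend each path back to $v$ by a bounded number of edges, and condition on the most likely total length. This changes only $C$. Letting $N\to\infty$ gives $\operatorname{cap}(\mathcal G)\ge T-\varepsilon$, a contradiction. ∎

## 4. Controller design

### 4.1 Codebooks

The next result is proved in the appendix. It supplies the set $\mathcal T$ of Theorem 2.

**Proposition 2.** There is a set $\mathcal T$ of Hausdorff dimension zero such that the following hold for $T\notin\mathcal T$, the periodic schedule, and $A=e^{FT}$.

(i) Every $A^N$, $N\ge1$, has the same invariant subspaces as $F$. Also, $T\neq\operatorname{cap}(\mathcal G)$ for every finite labeled graph.

(ii) If $\mathcal R(w)>T$, there is a random word $\tilde w$, whose values are concatenations of values of $w$, such that the law $\mu$ of $Z(\tilde w_0\tilde w_1\cdots)$ has a density. Here the $\tilde w_j$ are independent copies of $\tilde w$.

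(iii) This word can be chosen so that $\mu(\mathcal Z_n+M^{-n}O)\to1$ for every nonempty open set $O$. Here $M=A^{\tilde N}$, $\tilde N$ is the length of $\tilde w$, and $\mathcal Z_n$ is the set of values of $Z(\tilde w_0\cdots\tilde w_{n-1})$.

For the rest of this section fix $r>\rho_\star$, and choose $\mathcal G$ with $\rho_\star<s-e_\ell$ and $s+e_\ell<r$. Then $\operatorname{cap}(\mathcal G)\ge T$. For any $T'\le T$ outside $\mathcal T$, we have $\operatorname{cap}(\mathcal G)>T'$. So there is a random word $w$ with $\mathcal R(w)>T'$ whose values label closed paths at one vertex.

Let $N$ be its length and $W$ its set of values, called *codewords*. Every two-sided concatenation of codewords satisfies
$$
\Phi_k\le s+e_\ell<r \tag{6}
$$
under the $T$-periodic schedule.

### 4.2 From a covering to a feedback

Consider a cyclic schedule with $t_L=LT'$ and $T'\notin\mathcal T$. The group
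$$
\Gamma=\{Z(v):v\in\Lambda^{\mathbb N}\text{ finitely supported}\}
$$
is dense in $\mathbb R^d$. Indeed, $e^{-Ft_L}\Gamma\subset\Gamma$, so its closure is an $F$-invariant subspace by Property 1(4) and Proposition 2(i). This subspace contains $(I-e^{-Ft_1})G\Lambda$, and controllability applies.

**Lemma 1.** For such a schedule, let $W_1$ be a finite set of words of a common length divisible by $L$. Suppose all their two-sided concatenations satisfy $\Phi_k\le r_0<r_1$. Let $K\subset\mathbb R^d$ be nonempty and compact. Suppose each $z\in K$ is steered into $\operatorname{int}K$ by a nonempty finite concatenation of words of $W_1$.

Then some feedback gives an attractor of radius at most $r_1$. If $L=1$, $0\in K$ and $W_1$ contains the zero word, the attractor can be taken to contain the origin.

*Proof.* By iteration and (4), each $z\in K$ equals $Z(u)$ for an infinite concatenation $u$ that returns the unstable state to $\operatorname{int}K$ infinitely often. Let $Y$ be the compact set of stable parts of $x^u(0)$ over all two-sided concatenations. Put $X=K\times(Y+\delta\mathbb B)$.

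With the input just chosen, a solution from $X$ differs from the bounded response to a concatenation by $(0,e^{F_st}e)$, where $|e|\le\delta$. For small $\delta$, every point of $X$ can therefore be steered into $\operatorname{int}X$, at the end of a cycle, with norm strictly below $r_1$ throughout.

Any other state can also be steered into $\operatorname{int}X$, without the norm bound. First wait for the start of a cycle. Choose a finitely supported $v$ with $z-Z(v)\in K$, and add $v$ to the input chosen for $z-Z(v)$. Once $v$ has ended, the unstable state returns to $\operatorname{int}K$ infinitely often, and the stable state approaches $Y$ at those times.

Now work with sampled states in $\mathbb R^{n_p}\times\mathbb Z_L$. Going backward along each steering trajectory, surround its nonterminal points by closed balls. Choose them so that the corresponding input maps each ball into the interior of the next, and the last ball into $\operatorname{int}X\times\{0\}$. For trajectories from $X\times\{0\}$, also preserve the norm bound.

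List the balls of finitely many chains of the latter kind whose interiors cover $X\times\{0\}$ as $P_1,\dots,P_m$. Continue the list with countably many chains, each in reverse order, whose interiors cover the whole space. Let $v_j$ be the input attached to $P_j$, and set $\iota(p)=\min\{j:p\in\operatorname{int}P_j\}$. Then $v_j$ maps $P_j$ into $\{\iota\le\max(m,j-1)\}$.

Define $\kappa(p)=v_j$ for the least $j$ with $p\in P_j$. Near $p$ this index is at most $\iota(p)$. So $\kappa$ is locally bounded, and every element of $\widehat\kappa(p)$ is some $v_j$ with $j\le\iota(p)$ and $p\in P_j$. Along every solution of (3), $\iota$ therefore decreases at each sample until it is at most $m$, and then stays at most $m$.

Let $\mathcal A$ be the compact union of the flow arcs that start in $P_j$ with input $v_j$, for $j\le m$. In the last case of the lemma, add the zero arc. Since $\iota$ is bounded on compact sets, solutions from a compact set are uniformly bounded and enter $\mathcal A$ in uniformly bounded time. All the arcs end in the open set $\{\iota\le m\}$. A solution starting near $\mathcal A$ thus stays near it until the first jump, and lies in it afterwards. Hence $\mathcal A$ is UGAS. ∎

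### 4.3 Proof of Theorem 2

Take $T'=T$. Let $\tilde w$ and $\mu$ be given by Proposition 2, and let $f$ be the density of $\mu$.

(i) The set $K$ of values of $Z$ on infinite concatenations of codewords has positive measure. Since $\Gamma$ is dense, the Lebesgue density theorem shows that $K+\Gamma$ has full measure. If $z(0)=Z(u)+Z(v)\in K+\Gamma$, the input $u+v$ gives $\limsup\|(x,u)\|\le r$ by (6) and Property 1(1). Combine this with Theorem 1(ii), using rational radii on both sides of $\rho_\star$.

(ii) Choose a compact set $K_0$ of density points of $\{f>0\}$ with $\mu(K_0)>1/2$. By the ergodic theorem, almost surely $Z(\tilde w_j\tilde w_{j+1}\cdots)\in K_0$ for a set of indices $j$ of density greater than $1/2$. Let $K_1$ be the set of values of $Z$ on sequences with this property. It contains almost all of $\{f>0\}$.

The difference of two density points of a set is interior to its difference set. Hence, for some $\delta>0$,
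$$
K:=K_0-K_0+\delta\mathbb B\subset K_1-K_1 .
$$
Two index sets of density greater than $1/2$ have infinite intersection. So each point of $K$ is steered into $K_0-K_0\subset\operatorname{int}K$ by a concatenation of words of $W-W$. These words are admissible because $\Lambda$ is a group. By (6), their concatenations satisfy $\Phi_k\le2(s+e_\ell)<2r$. Apply Lemma 1. ∎

### 4.4 Proof of Theorem 1(i)

Decrease $\varepsilon$ so that the labels of all two-sided paths in $\mathcal G$ satisfy $\Phi_k\le r_0<r$ under every $\varepsilon$-schedule. Choose $T'\in(T-\varepsilon/2,T]\setminus\mathcal T$, and then $w$ and $W$. In this subsection $A=e^{FT'}$ and the reference schedule is $t_k=kT'$. Moving its instants by at most $\varepsilon/4$ gives an $\varepsilon$-schedule.

**Lemma 2.** There are $\beta>0$ and concatenations $p^0,p^1$ of codewords, of equal length $N_1$, with the following property. For every $v\in\beta\mathbb B$, the instants $t_1,\dots,t_{N_1-1}$ can be moved by at most $\varepsilon/4$ so that $Z(p^1)-Z(p^0)=v$.

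*Proof.* Fix $a_*\in W$. Let $w'$ consist of $q$ independent copies of $w$ followed by $a_*a_*$, with $q$ so large that $\mathcal R(w')>T'$. By Proposition 2, the values of $Z$ on infinite concatenations of values of $w'$ form a set $K'$ of positive measure. So $K'-K'$ is a neighborhood of zero.

In each block, call the position of the first of the two terminal words $a_*$ a *slot*. Let $g$ be a finitely supported sequence that equals $a-a_*$ in $d$ consecutive slots, for each $a\in W$ in turn, and vanishes elsewhere. If these slots are late enough, $Z(g)\in K'-K'$. Thus $Z(u+g)=Z(u')$ for some concatenations $u,u'$ of values of $w'$.

Both $u+g$ and $u'$ are concatenations of codewords. Their difference $h$ agrees with $g$ on each slot and vanishes on the following word. We have
$$
\frac{\partial Z(h)}{\partial t_k}=-FA^{-k}G(h_k-h_{k-1}).
$$
Let $k$ range over the instants inside, or at the end of, the slots used by $g$. Let $S$ be the span of these derivatives. By the Cayley–Hamilton theorem, $S$ is invariant under $A^{(q+2)N}$, and hence under $F$. It therefore contains the corresponding vectors $G(h_k-h_{k-1})$. Summing backward from the end of a slot shows that it contains $G(a-a_*)_k$ for every $a\in W$ and every $k$. So $[w]_S$ is constant, and $\mathcal R(w)>0$ forces $S=\mathbb R^d$.

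The map from these finitely many instants to $Z(h)$ is thus a submersion at the reference schedule, where it vanishes. The allowed displacements produce every value in some ball $2\beta\mathbb B$. Truncating $h$ at a sufficiently late codeword boundary $N_1$ changes this map by a constant vector of norm at most $\beta$. Take for $p^1,p^0$ the prefixes of $u+g$ and $u'$ of length $N_1$. ∎

Each occurrence of $p^0$ now offers the controller a binary choice whose effect is a small vector of our choosing. The next lemma shows that sparse choices of this kind shrink the uncovered set very fast. Write $\Sigma_n=\{\sum_{j<n}\sigma_jv_j:\sigma_j\in\{0,1\}\}$.

**Lemma 3.** For each $\vartheta\in(0,1/2]$ there is $\delta>0$ with the following property. If $E$ is measurable and $\operatorname{vol}(3\mathbb B\setminus E)\le\delta$, there are $v_j\in\frac12\vartheta^j\mathbb B$ such that
$$
\operatorname{vol}\big(2\mathbb B\setminus(E+\Sigma_n)\big)\le2^{-2^n}\qquad\text{for all }n .
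$$

*Proof.* Put $H_j=(2+2^{-j})\mathbb B\setminus(E+\Sigma_j)$. Then $H_{j+1}\subset H_j\cap(H_j+v_j)$. Averaging over $v_j\in\frac12\vartheta^j\mathbb B$ gives a choice with
$$
\operatorname{vol}H_{j+1}\le C_d\,\vartheta^{-dj}(\operatorname{vol}H_j)^2,
$$
where $C_d\ge1$ depends only on $d$. The numbers $a_j=C_d\vartheta^{-d(j+1)}\operatorname{vol}H_j$ satisfy $a_{j+1}\le a_j^2$. Choose $\delta$ so that $a_0\le1/2$. ∎

Let $w''$ consist of $p^0$ followed by enough independent copies of $w$ that $\mathcal R(w'')>T'$. Apply Proposition 2 to $w''$, obtaining $\tilde w,\tilde N,M,\mathcal Z_n$ and a density $f$. Every value of $\tilde w$ begins with $p^0$. Take $\vartheta\le1/2$ with $\vartheta|Mz|\le|z|$ for all $z$, and take $\delta$ from Lemma 3.

*A covering.* Choose a density point $z_*$ of $\{f>0\}$ and $b\in(0,\beta]$ such that
$$
\operatorname{vol}\big((z_*+3b\mathbb B)\setminus\{f>0\}\big)\le\delta b^d/2 .
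$$
Put $K_0=z_*+b\mathbb B$, $O=\operatorname{int}(z_*+\frac b2\mathbb B)$ and $E_n=\mathcal Z_n+M^{-n}O$. The set $\{f>0\}$ has finite measure, so Proposition 2(iii) gives $\operatorname{vol}(\{f>0\}\setminus E_n)\to0$.

For large $n$, Lemma 3 applies to a rescaled copy of $E_n$. It gives vectors $v_j$ with $|M^jv_j|\le\beta$ such that $E_n+\Sigma_n$ misses a volume of at most $b^d2^{-2^n}$ in $z_*+2b\mathbb B$. Fix $n$ so large that this is less than $\operatorname{vol}(M^{-n}\frac b2\mathbb B)$. For every $z\in K_0$, the set $z+M^{-n}\frac b2\mathbb B$ then meets $E_n+\Sigma_n$. Therefore
$$
K_0\subset\mathcal Z_n+\Sigma_n+M^{-n}\operatorname{int}K_0 . \tag{7}
$$

*The schedule.* Use a cycle of $L=n\tilde N$ intervals, divided into $n$ blocks of length $\tilde N$. At the start of block $j=0,\dots,n-1$, move the instants as in Lemma 2 with $v=M^jv_j$. The cycle still has duration $LT'$.

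Let $W_1$ consist of all concatenations of $n$ values of $\tilde w$, where the initial $p^0$ of any block may be replaced by $p^1$. These are concatenations of codewords, so they obey the bound $r_0$. Under the new schedule,
$$
Z(W_1)=\theta+\mathcal Z_n+\Sigma_n ,
$$
where the constant $\theta$ is the total change in the contributions of the initial words $p^0$.

Put $K=K_0+(I-M^{-n})^{-1}\theta$. By (4) and (7), each point of $K$ is steered into $\operatorname{int}K$ by a word of $W_1$. Lemma 1 completes the proof. ∎

## 5. Example

Consider
$$
\dot x_1=x_1+u,\qquad \dot x_2=-x_2+u,\qquad\Lambda=\mathbb Z,
$$
with the norm $\max\{|x_1|,|x_2|,T|u|/2\}$ and $T\le(\ln2)/4$.

Let $u$ be any concatenation of $(1,0,-1,0)$ and $(1,-1,1,-1)$. Let $p$ be its primitive that equals $-T/2$ at word boundaries. Then $|p|\le T/2$, and $p$ has mean zero over each word. So $p$ has a primitive $P$ with $|P|\le T^2$.

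Along the bounded response, $g_1=x_1-p-P$ and $g_2=x_2-p+P$ satisfy $\dot g_1=g_1+P$ and $\dot g_2=-g_2+P$. Hence $|g_i|\le T^2$ and $|x_i|\le T/2+2T^2$. These inputs have rate $(\ln2)/4\ge T$. Since every nonzero input forces a norm of at least $T/2$,
$$
T/2\le\rho_\star\le T/2+2T^2 .
$$

Now take any attractor that contains the origin, under the periodic schedule. By stability, the solution from $x=(\delta,0)$, $u=0$ stays arbitrarily close to it as $\delta\downarrow0$. This solution is bounded, so it must eventually use a nonzero input. The first such input is applied at $x_2=0$ and produces $|x_2|\ge1-e^{-T}$. The attractor therefore has radius at least $1-e^{-T}$.

As $T\to0$, the ratio $(1-e^{-T})/\rho_\star$ tends to $2$. The factor in Theorem 2(ii) cannot be lowered.

## 6. Conclusion

For plants satisfying Assumption 1, the smallest attractor under vanishing modulation of the clock was identified with an entropy threshold. For a single input, that threshold is approximated by spectral radius tests. With an unmodulated clock and almost every period, it determines the smallest attractor containing the origin to within a factor of two.

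The results have three limits. First, we do not know whether, for almost every exactly periodic clock, $\rho_\star$ can be approached from every initial state. Second, the set $\mathcal T$ is not explicit, and no bound is given on the complexity of the feedback or on the precision required of the clock. Third, imaginary eigenvalues are excluded, and with them the oscillator simulated by Ferrante and Tarbouriech (2022).

## Appendix A. Ancillary results

Throughout, the schedule is periodic and $A=e^{FT}$.

### A.1 The exceptional periods

Let $\mathcal T$ be the union of the exceptional sets in Lemmas 4 and 5 below and two countable sets. The first consists of the capacities of finite labeled graphs. The second consists of the periods with $e^{\lambda NT}=e^{\lambda'NT}$ for some $N\ge1$ and distinct eigenvalues $\lambda,\lambda'$ of $F$. Outside the second set, $F$ is a polynomial in each $A^N$. This gives Proposition 2(i).

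**Lemma 4.** For $T$ outside a set of Hausdorff dimension zero, the following holds. For each finite $U\subset\Lambda$ and $V\in\mathcal V$, there is $C$ such that $\operatorname{dist}(Z(v),V)\ge e^{-Cn}$ for all large $n$ and all $v\in U^n$ with $[v]_V\ne0$.

*Proof.* Fix $U$, $V$ and a compact interval of periods. Put the map induced by $F$ on the complexification of $\mathbb R^d/V$ in upper triangular form. Take the last coordinate that is nonzero on some $Gv_k+V$. This coordinate of $Z(v)+V$ is $(1-\zeta)P(\zeta)$, where $\zeta=e^{-\lambda T}$ for an eigenvalue $\lambda$. Here $P\ne0$ is a polynomial of degree less than $n$ with coefficients in a fixed finite set.

On the interval, $0<a_0\le|\zeta|\le a_1<1$. Fix $a_2\in(a_1,1)$. By Jensen's formula, $P$ has at most $k_0$ nonzero roots of modulus at most $a_2$, with $k_0$ independent of $P$ and $n$. If $\zeta$ is at distance at least $\gamma\le1$ from these roots, factoring $P$ gives $|P(\zeta)|\ge c^n\gamma^{k_0}$.

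The modulus $|\zeta|$ is a bi-Lipschitz function of $T$. So for any $C'$ there is $C$ such that the periods violating the bound at length $n$ are covered by $e^{C_0n}$ intervals of length $e^{-C'n}$, with $C_0$ independent of $C'$. Those violating it infinitely often form a set of dimension at most $C_0/C'$. Intersect over $C'$, and take a countable union over $U$, $V$ and the intervals. ∎

**Lemma 5.** For $T$ outside a set of Hausdorff dimension zero, the following holds for every $M=A^N$. Let $D_j$ be independent copies of a finitely valued random vector whose differences of values lie in no common proper $M$-invariant subspace. Then the law of $\sum_{j\ge0}M^{-j}D_j$ has Fourier transform $O(|\xi|^{-\sigma})$ for some $\sigma>0$.

*Proof.* Let $\chi_T$ be the characteristic polynomial of $e^{FT}$. Fix an integer $B\ge1$ and a compact interval of periods. Consider real sequences $\theta$ that satisfy the recurrence defined by $\chi_T$ and have $\max_{j<d}|\theta_j|\in[1/B,B]$. Let $E_{n,\delta}$ be the set of periods admitting such a sequence for which
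$$
J=\{j<n:\operatorname{dist}(\theta_j,\mathbb Z)\ge\delta\}
$$
has fewer than $\delta n$ elements. Let $k_j$ be an integer nearest to $\theta_j$.

For two such pairs $(T,\theta)$ and $(T',\theta')$, the difference $\theta-\theta'$ satisfies the recurrence defined by $\chi_T\chi_{T'}$. Hence
$$
|\theta_j-\theta_j'|\le C\max_{j-2d\le i<j}|\theta_i-\theta_i'| .
$$
Given $J$ and $k_0,\dots,k_{j-1}$, there are thus boundedly many possibilities for $k_j$. For small $\delta$ and $j\ge 2d$, there is only one if $J$ misses $[j-2d,j]$. So at most $Ce^{\gamma(\delta)n}$ sequences $(k_j)_{j<n}$ occur, where $\gamma(\delta)\to0$ as $\delta\to0$.

Suppose two pairs share this sequence. Let $Q$ be the companion matrix of $\chi_T$, and let $\Theta=(\theta_{n-2d},\dots,\theta_{n-d-1})$. Then $|\Theta|\ge ce^{cn}$. On the other hand $|\chi_{T'}(Q)\Theta|\le C$, because $\chi_{T'}$ annihilates $\theta'$ and $|\theta_j-\theta'_j|\le1$ for $j<n$. Therefore
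$$
\prod_{i,k}\big|e^{\lambda_iT}-e^{\lambda_kT'}\big|=|\det\chi_{T'}(Q)|\le Ce^{-cn}.
$$
Comparing moduli in the smallest factor puts $T$ in one of $d^2$ intervals, determined by $T'$, of length $Ce^{-cn/d^2}$. Thus $\limsup_nE_{n,\delta}$ has dimension $O(\gamma(\delta))$, and the intersection over $\delta$ has dimension zero. Exclude every $T$ for which some $NT$ lies in such an intersection, over all $B$ and countably many intervals covering $(0,\infty)$.

Now write a large frequency as $\xi=(M^\top)^n\xi_0$, with $1\le|\xi_0|\le C$ and $n\ge c\ln|\xi|$. By the hypothesis and compactness, there is $B$ independent of $\xi$ such that $\theta_j=\xi_0^\top M^jb$ is a sequence as above, with period $NT$, for some difference $b$ of two values of $D_0$. The characteristic function $\phi(\omega)=\mathbb Ee^{2\pi i\omega^\top D_0}$ satisfies $|\phi(\omega)|\le1-c\operatorname{dist}(\omega^\top b,\mathbb Z)^2$. The Fourier transform at $\xi$ is therefore bounded in modulus by
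$$
\prod_{j<n}\big|\phi((M^\top)^j\xi_0)\big|\le(1-c\delta^2)^{\delta n}
$$
for a fixed $\delta>0$. ∎

### A.2 Excess entropy forces translation invariance

Let $T\notin\mathcal T$, and let $w$ have length $N$ and $\mathcal R(w)>T$. Put $M=A^N$, and let $D_j$ be independent copies of $MZ(w)$. Write $\mu_{k,n}$ for the law of $\sum_{k\le j<n}M^jD_j$, and $S_n=\sum_{j<n}M^jD_j$. Then $S_n$ has the law of $M^nZ(w_0\cdots w_{n-1})$.

**Lemma 6.** For every $g\in L^1(\mathbb R^d)$ with $\int g=0$, we have $\|\mu_{0,n}*g\|_1\to0$.

*Proof.* The quantity $\|\mu_{k,n}*g\|_1$ is nonincreasing in $n$ and nondecreasing in $k$. Define
$$
\|g\|_*=\lim_{k\to\infty}\lim_{n\to\infty}\|\mu_{k,n}*g\|_1\le\|g\|_1 .
$$
This seminorm is invariant under translations and under push-forward by $M$. Write $g_v=g(\cdot-v)$ and set
$$
V=\{v:\|g_v-g\|_*=0\text{ for all }g\in L^1\}.
$$
This is a closed subgroup with $MV=V$, hence an $F$-invariant subspace. The functions $g_v-g$ span a dense subspace of the mean-zero functions, since a bounded function annihilating them all is constant. It therefore suffices to show that $V=\mathbb R^d$.

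Suppose $V\in\mathcal V$. Identify $\mathbb R^d/V$ with $V^\perp$, let $\pi$ be the projection, and let $\bar M$ be the induced expanding map.

*Step 1: entropy appears at some late scale.* For large $n$ put $Y=\pi S_n$ and
$$
m_k(y)=\mathbb P\big(|\bar M^k(Y-y)|\le1\big),\qquad\Psi_k=-\mathbb E\ln m_k(Y).
$$
The support of $\bar M^kY$ lies in $\bar M^{k+n}(C\mathbb B)$, which can be partitioned into $C(\det\bar M)^{k+n}$ sets of diameter at most one. By Jensen's inequality, $\Psi_k\le(k+n)\ln\det\bar M+C$.

For $k\ge C'n$, Lemma 4 shows that words with distinct classes modulo $V$ give values of $\bar M^kY$ more than one apart. Since $\ln\det\bar M=NT\eta_V$, for such $k$ we have
$$
\Psi_k\ge nH_\infty([w]_V)\ge(1+3\alpha)\,n\ln\det\bar M
$$
with a fixed $\alpha>0$. Hence some $k\ge\alpha n$ satisfies $\Psi_{k+1}-\Psi_k\ge c$, with $c$ independent of $n$.

*Step 2: this entropy produces pairs at unit distance.* Let $X=\bar M^kY$, whose law is $p=\pi\mu_{k,k+n}$. Let $\Omega=\{v\in V^\perp:|v|\le1<|\bar Mv|\}$ and define
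$$
a(x)=p(x+\Omega),\qquad m(x)=p(x+\bar M^{-1}\mathbb B),\qquad b(x)=p(x+2\mathbb B).
$$
Partition $V^\perp$ into congruent cubes $Q$ with $Q-Q\subset\bar M^{-1}\mathbb B$. Then $\mathbb E[(b/m)(X)]\le\sum_Qp(Q+2\mathbb B)\le C$. Using $\ln(1+t)\le\sqrt t$ and the Cauchy–Schwarz inequality,
$$
c\le\mathbb E\ln(1+a/m)\le\big(\mathbb E[a/b]\;\mathbb E[b/m]\big)^{1/2}.
$$
So $\mathbb E[a/b]\ge c'$. On pairs of atoms of $p$, define the symmetric weight
$$
\omega_n(x,x')=\frac{p(x)p(x')\,\mathbf 1_{\{x'-x\in\Omega\}}}{\max\{p(x+\mathbb B),\,p(x'+\mathbb B)\}} .
$$
Both its marginals are at most $p$. Its denominator is at most $b(x)$ when $x'-x\in\Omega$, so its total mass is at least $c'$.

By compactness, there is $v\in\overline\Omega$ such that
$$
\limsup_{n\to\infty}\omega_n\{|x'-x-v|<\delta\}>0\qquad\text{for every }\delta>0 .
$$
This $v$ is a nonzero element of $V^\perp$. Since $k\ge\alpha n$, for each $\delta$ we obtain infinitely many disjoint blocks $[k,k+n)$ with the following property. The law $\pi\mu_{k,k+n}$ is a mixture that gives a weight, bounded below over these blocks, to uniform distributions on pairs $\{x,x'\}$ with $|x'-x-v|<\delta$.

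*Step 3: the pairs add up.* Fix $g\in L^1$, $k_0$ and a large integer $J$. Put $h=g_v-g$ and $\delta=J^{-2}$. For large $l$, the interval $[k_0,l)$ contains so many of these blocks that at least $J$ select a pair, with probability at least $1-1/J$.

Apart from mass $1/J$, the law $\pi\mu_{k_0,l}$ is then a mixture of translates of laws of $\sum_{i\le J}\sigma_iv_i$. Here the $\sigma_i$ are independent fair bits and $|v_i-v|<\delta$. Replacing each $v_i$ by $v$ moves this sum by at most $1/J$. The binomial law differs from its unit shift by $O(J^{-1/2})$ in total variation. Hence
$$
\|\pi\mu_{k_0,l}*h\|_1\le CJ^{-1/2}\|g\|_1+\sup_{|t|\le1/J}\|h_t-h\|_1 .
$$
Translations by $V$ are invisible to the seminorm, so
$$
\lim_n\|\mu_{k_0,n}*h\|_1\le\|\mu_{k_0,l}*h\|_*=\|\pi\mu_{k_0,l}*h\|_*\le\|\pi\mu_{k_0,l}*h\|_1 .
$$
Let $J\to\infty$. As $k_0$ and $g$ were arbitrary, $v\in V$, a contradiction. ∎

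**Lemma 7.** For each $B>0$, the support of $S_n$ contains a $B$-separated set of at least $(\det M)^{n-o(n)}$ points.

*Proof.* Let $\Xi$ be uniform on $\mathbb B$ and independent of the $D_j$. Let $\mathsf h$ denote differential entropy and put $h_n=\mathsf h(S_n+\Xi)$. Fix $l$. Let $f_n$ and $f_n'$ be the densities of $X=S_n+M^{-l}\Xi$ and $X'=S_n+\Xi$.

We have $f_n\le(\det M)^lf'_n$, and $\|f_n-f_n'\|_1\to0$ by Lemma 6. Hence $\int f_n\ln(f_n/f'_n)\to0$. Also $f_n'(X)\le\mu_{0,n}(X'+3\mathbb B)/\operatorname{vol}\mathbb B$, so Jensen's inequality gives
$$
\mathbb E\ln\frac{f'_n(X)}{f'_n(X')}\le\ln\int\frac{\mu_{0,n}(x+3\mathbb B)}{\operatorname{vol}\mathbb B}\,dx=d\ln3 .
$$
Thus $\mathsf h(X)\ge h_n-d\ln3-o(1)$. Adding an independent vector does not decrease entropy, so
$$
h_{n+l}\ge\mathsf h(M^lX)\ge h_n+l\ln\det M-d\ln3-o(1).
$$
Since $l$ is arbitrary, $\liminf h_n/n\ge\ln\det M$. Finally $h_n\le\ln\operatorname{vol}(\operatorname{supp}S_n+\mathbb B)$, so a maximal $B$-separated subset has the required size. ∎

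### A.3 Proof of Proposition 2(ii) and (iii)

Let $w$ have length $N$ and fix one of its values $a_*$. Let $w'$ consist of $q$ independent copies of $w$ followed by $a_*$, with $q$ so large that $\mathcal R(w')>T$. Put $M_1=A^{(q+1)N}$. Let $B_0$ bound $|Z|$ on all finite and infinite concatenations of values of $w$.

Fix $\delta>0$ and apply Lemma 7 to $w'$. For large $n$, there is a set $W'$ of at least $(\det M_1)^{n(1-\delta)}$ concatenations of $n$ values of $w'$ whose points $M_1^nZ(a)$ are $(2B_0+2)$-separated. Let $\nu$ be the law of $Z$ on a sequence of independent uniform words of $W'$.

If two such sequences give points $z,z'$ with $|M_1^{nk}(z-z')|\le1$, their first $k$ words agree. This event therefore has probability at most $(\#W')^{-k}$. Take a smooth $\psi\ge0$ supported in $\mathbb B$, with $\hat\psi\ge0$ everywhere and $\hat\psi\ge1$ on a ball $c\mathbb B$. Parseval's identity applied to $\iint\psi(M_1^{nk}(z-z'))\,d\nu\,d\nu$ gives
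$$
\int_{(M_1^\top)^{nk}c\mathbb B}|\hat\nu|^2\le C(\det M_1)^{\delta nk}.
$$
Consequently $\int_{|\xi|\le t}|\hat\nu|^2=O(t^{C_1\delta})$, with $C_1$ independent of $n$ and $\delta$.

Form $\tilde w$ from a uniform word of $W'$ by replacing its $n$ terminal words $a_*$ with independent copies of $w$. Then $\mu=\nu*\nu'$, where $\nu'$ is the law of
$$
\sum_{j\ge0}M_1^{-j}A^{-qN}\big(Z(w_j)-Z(a_*)\big).
$$
By Lemma 4 and $\mathcal R(w)>0$, Lemma 5 applies to $\nu'$, with an exponent $\sigma$ independent of $n$ and $\delta$. If $C_1\delta<2\sigma$, summing over dyadic shells gives $\hat\mu\in L^2$. So $\mu$ has a density $f$, which proves (ii).

For (iii), we first check that $\mathcal R(\tilde w)>T$. Words of $W'$ with the same class modulo $V$ give separated points in a translate of $M_1^n(V\cap2B_0\mathbb B)$. There are at most $C(\det M_1|_V)^n$ of them. Hence
$$
H_\infty([\tilde w]_V)\ge n(q+1)NT\eta_V-\delta n\ln\det M_1-C+nH_\infty([w]_V).
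$$
For small $\delta$ and large $n$, this exceeds $\tilde NT\eta_V$ for all $V\in\mathcal V$, where $\tilde N=n(q+1)N$. Fix such a choice and put $M=A^{\tilde N}$.

Let $\varphi$ be a probability density supported in $O$. Lemma 6, applied to $\tilde w$, gives $\|\mu_{0,k}*(f-\varphi)\|_1\to0$. The function $\mu_{0,k}*f$ is the density of the image of $\mu$ under $M^k$, while $\mu_{0,k}*\varphi$ is carried by $M^k\mathcal Z_k+O$. Therefore $\mu(\mathcal Z_k+M^{-k}O)\to1$. ∎
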